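# Sparse Sub-Goal Trees – the Price of Stability in Goal-Based Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The Floyd–Warshall algorithm finds all shortest paths among $N$ states with about $N^3$ sub-goal evaluations, but amplifies approximation errors exponentially. Sub-goal tree dynamic programming amplifies them only linearly, and uses about $N^3\log_2N$ evaluations. We ask how much of this overhead is necessary, and answer the question for dynamic programs that combine values through sub-goals in an order fixed in advance. Linear amplification costs $\Theta(N^3\log\log N)$ evaluations. Amplification $N^{1+o(1)}$ costs $(5/3+o(1))N^3$, and the constant $5/3$ is sharp. Our algorithms search a fixed, sparse set of sub-goals at almost every level of the tree, yet are exact for all cost functions simultaneously. They also give $(\min,+)$ circuits for all-pairs shortest paths whose size $O(N^3)$ and depth $O(\log^2N)$ are both of optimal order.

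## 1 Introduction

Goal-based value functions satisfy a triangle inequality: reaching $g$ from $s$ costs at most $V(s,m)+V(m,g)$, for any sub-goal $m$. Evaluating one such sum is called a *relaxation*. The Floyd–Warshall (FW) algorithm solves the all-pairs shortest path (APSP) problem by relaxing every triple of states once.

Jurgenson et al. (2020) argued against building reinforcement learning (RL) on FW, because it is unstable when values are approximated. Their *sub-goal tree dynamic programming* (SGTDP) relaxes every triple at each of $\log_2N$ levels, and turns an error of $\epsilon$ per update into a total error of $O(N\epsilon)$. Stability thus appears to cost a factor of $\log N$. We ask what it really costs.

Our first observation is that most levels of the tree do not need a full search. Once short segments are known, a long trajectory can be cut near any given position in many ways, and a sparse random set of sub-goals contains enough of them. Our second observation is that some full searches are unavoidable. A sub-goal tree triangulates its trajectory, and a winding argument forces it to use relaxations that a cheap, stable algorithm cannot supply. Together, these give the last two rows below.

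| Method | Error amplification | Relaxations | Matching lower bound |
|---|---|---|---|
| FW | at least $2^{N-2}$ | $(1+o(1))N^3$ | |
| SGTDP | $O(N)$ | $(1+o(1))N^3\log_2N$ | |
| Sparse SGTDP (Theorem 1) | $O(N)$ | $O(N^3\log\log N)$ | Theorem 3 |
| Ranked SGTDP (Theorem 2) | $N^{1+o(1)}$ | $(5/3+o(1))N^3$ | Theorem 4 |

The lower bounds allow any number of levels and any number of stored value functions. All results are asymptotic, and we report no experiments.

## 2 Related work

In RL, relaxations through sub-goals go back to Kaelbling (1993), who noted their sensitivity to under-estimation. Hougardy (2010) showed that the values in FW can grow exponentially once negative cycles appear. Divide-and-conquer value learning has recently been scaled up by Park et al. (2025) and Jeon and Lee (2026), who analyze the recursion depth of particular update rules. In contrast, we optimize over all fixed orders of relaxations.

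Our algorithms are $(\min,+)$ circuits. For APSP, such circuits need size $\Omega(N^3)$ (Kerr, 1970) and, with fan-in two, depth $\Omega(\log^2N)$ (Karchmer and Wigderson, 1990). FW attains the first bound. Repeated squaring attains the second with size $O(N^3\log N)$, which is also the bound given by Fan et al. (2025) for absorptive semirings. Blocked elimination gives cubic size at depth $O(\log^{2.5}N)$ (see Pan and Preparata, 1995; Han et al., 1997). We know of no earlier circuit attaining both optimal orders, and of no super-cubic lower bound arising from stability. Eppstein (2023) proved lower bounds for fixed relaxation orders in the single-source problem.

Algorithms that branch on the costs can remove the logarithmic overhead (Han et al., 1997; Tiskin, 2001) or exploit sparsity (Lifshitz, 2026). With more general operations, even truly subcubic time is possible (Alman and Vassilevska Williams, 2026). These algorithms are not $(\min,+)$ circuits.

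Sampling intermediate states of long paths is due to Ullman and Yannakakis (1991); see also Zwick (2002). One sample works with high probability for one graph. Closest to our construction, Volkov (2008) used families of hitting sets, valid for all graphs, to reduce the depth of monotone reachability circuits. We sample separately for each start and goal, and maintain an invariant that tolerates a few failures.

Our proofs also use elimination for path problems (Carré, 1971), the box argument of Erdős (1964), the oriented form of Sperner's lemma, and the first-moment bound for increasing subsequences (Hammersley, 1972). The extremal density $1/3$ behind the constant $5/3$ is known from shift graphs (Trotter and Winkler, 1998). We prove the forms that we need.

## 3 Problem Formulation and Notation

Let $S$ be a set of $N$ states, with a cost $c(s,s')\ge0$ for each pair of distinct states. Let $V^*(s,g)$ be the shortest path cost. Throughout, $N$ is sufficiently large.

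**Schedules:** A *schedule* is a finite sequence of *entries*, fixed independently of $c$. Each entry is labelled by an ordered pair of distinct states. An input entry labelled $(s,g)$ holds $c(s,g)$. Any other entry labelled $(s,g)$ is the minimum of a nonempty list of terms, each of which is either

- an earlier entry labelled $(s,g)$, or
- a *relaxation of type* $(s,m,g)$: the sum of earlier entries labelled $(s,m)$ and $(m,g)$.

One entry for each pair is its *output*. The schedule is *exact* if the outputs equal $V^*$ for every $c$. Its *work* is its number of relaxations. Inputs have depth $0$, and any other entry is one deeper than the deepest entry it reads. The *depth* of the schedule is the largest depth of an entry.

**Errors:** In an $\epsilon$-approximate run, every entry may deviate by up to $\epsilon$ from its defining formula, evaluated on the approximate earlier entries. Inputs may deviate too. This extends the error model of Jurgenson et al. (2020) to arbitrary schedules. The *amplification* of an exact schedule is the supremum of $\|\hat V-V^*\|_\infty/\epsilon$ over all costs, all $\epsilon>0$ and all such runs. The *greedy trajectory* of an entry is obtained by recursively following a minimizing term.

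**Notation:** Choosing arbitrary terms recursively, and omitting copy steps, unfolds an entry into a *tree*. Its leaves are edges, which spell a trajectory. We reserve the word *node* for its internal nodes, each of which is a relaxation. The *degree* of an entry or relaxation is the largest number of leaves in any of its trees. A node has the degree of its relaxation, which may exceed the number of leaves below it in the tree at hand. An *antichain* is a set of nodes none of which is an ancestor of another.

The following facts are routine. All proofs appear in the appendix.

**Proposition 1.**

1. *A schedule is exact if and only if every simple path is spelled by a tree of the corresponding output.*
2. *In any tree, degrees strictly increase towards the root, and the degrees in an antichain sum to at most the degree of the root.*
3. *The amplification of an exact schedule is at least the degree of each output.*
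4. *An exact schedule of depth $H$ has amplification below $2^{H+1}$, and its greedy trajectories cost at most $V^*(s,g)+2^{H+2}\epsilon$.*

Paths with two edges show that every exact schedule has work at least $N(N-1)(N-2)$. Paths with $N-1$ edges show that its amplification is at least $N-1$. FW attains the work bound. However, each pivot doubles the degree between the states not yet used as pivots, so its amplification is at least $2^{N-2}$.

## 4 Sparse Sub-Goal Tree Algorithms

Our algorithms start from $V=c$ and run a sequence of levels. A *level on* $Q\subseteq S^3$ is the simultaneous update

$$V(s,g)\leftarrow\min\Big\{V(s,g),\ \min_{m:\,(s,m,g)\in Q}\big[V(s,m)+V(m,g)\big]\Big\},$$

where triples with a repeated state are ignored. It adds one to the depth and at most $|Q|$ to the work. SGTDP runs every level on $S^3$.

Set $p=1/\ln^2N$ and $w=\lceil4\ln^3N\rceil$. Draw $R\subseteq S^3$ and $E\subseteq S^2$ once, including each element independently with probability $p$.

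### 4.1 Sparse SGTDP

> **Algorithm 1: Sparse SGTDP**
> 1. Run $\lceil\log_2(6w)\rceil$ levels on $S^3$.
> 2. Run $\lceil\log_2(N/(3w))\rceil$ levels on $R$.
> 3. Run two levels on $S^3$.

**Theorem 1.** *With probability $1-o(1)$ over $R$, Algorithm 1 is an exact schedule with depth below $\log_2N+5$ and work $(3\log_2\ln N+O(1))N^3$. Its amplification is then below $64N$, and its greedy trajectories cost at most $V^*(s,g)+128N\epsilon$.*

The randomness is used only to construct the schedule. One successful draw works for every cost function, including those chosen after seeing $R$.

### 4.2 Ranked SGTDP

To remove the remaining $\log\log N$ factor, we replace the full levels by a truncated elimination. Let $q=\lceil\ln\ln N\rceil$, and partition $S$ into nearly equal classes $S_1,\dots,S_q$. States in $S_j$ have *rank* $j$. A triple is a *peak* if its middle state has higher rank than both others. Peaks form a fraction $1/3+O(1/q)$ of all triples.

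> **Procedure Eliminate($\ell$).** For $j=1,\dots,q$: run $\lceil\log_2\ell\rceil$ levels on $S_j^3$, then one on $S\times S_j\times S_j$, then one on the non-peaks in $S\times S_j\times S$.
>
> **Algorithm 2: Ranked SGTDP**
> 1. Run Eliminate($18qw$).
> 2. Run three levels on the triples $(s,m,g)$ for which $(s,g)\in E$ or two of the three states have equal rank.
> 3. Run $\lceil\log_2N\rceil$ levels on $R$.
> 4. Run Eliminate($5$), then one level on the peaks.

To leading order, step 1 costs $\frac23N^3$, step 4 costs $N^3$, and the others are free.

**Theorem 2.** *With probability $1-o(1)$ over $R$ and $E$, Algorithm 2 is an exact schedule with work $\big(\frac53+O(\frac1{\log\log N})\big)N^3$ and depth $\log_2N+O((\log\log N)^2)$. Its amplification is then $N^{1+o(1)}$.*

The result extends beyond shortest paths. A commutative semiring is *absorptive* if $1\oplus x=1$ for all $x$. Examples are the Boolean semiring and the $(\min,+)$ semiring of non-negative costs.

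**Corollary 1.** *Over every absorptive semiring, the sums of path weights between all pairs of states have a fan-in-two circuit of size $O(N^3)$ and depth $O(\log^2N)$.*

## 5 Lower Bounds

### 5.1 Linear Amplification

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that, for all large $N$ and all $C\ge2$, every exact schedule with amplification at most $CN$ has work at least*

$$\kappa N^3\,\frac{\log_2\log_2N}{\log_2C}.$$

To see where $\log\log N$ comes from, sort the relaxations by degree. There are $\Theta(\log\log N)$ dyadic scales below a fixed power of $\log N$, so a cheap schedule has few relaxations near one such scale $a$. At these small scales we can find three sets of states with no relaxation of degree slightly above $a$ across them. Consider a path that cycles through the three sets, spending $a$ steps in each. Every lap forces a node that meets all three sets, and that node must have excessive degree. Most of the proof goes into joining many such pieces into a path of linear length.

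### 5.2 Near-Linear Amplification

**Theorem 4.** *For every $\gamma>0$ there is $\delta>0$ such that, for all large $N$, every exact schedule with work at most $(\frac53-3\gamma)N^3$ has amplification at least $N^{1+\delta}$.*

The proof mirrors Algorithm 2. Almost every triple must be relaxed at high degree, to serve as the root of a long path. Almost two thirds must also be relaxed at low degree, since otherwise some edges cannot be joined to a neighbouring segment without a large jump in degree.

By Proposition 1, the results also hold with depth in place of amplification. For each fixed $t\ge5$, the optimal work at depth $\log_2N+t$ is $\Theta(N^3\log\log N)$. The best leading constant achievable at depth $(1+o(1))\log_2N$ is $5/3$.

**Why not bias the errors upward?** If $\epsilon$ is known, adding it to every entry prevents under-estimation, which is the cause of instability in FW. Our lower bounds concern pure $(\min,+)$ updates which, like SGTDP, use no such knowledge. They do not cover offsets, clipping, candidate sets that depend on the costs, or schedules that may fail on some cost functions. The statements about depth involve no error model.

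## 6 Conclusion

Relative to FW, the price of stability for a fixed schedule is a factor of $\Theta(\log\log N)$ for linear error growth, and a factor of $5/3$ for near-linear growth. Two questions remain. (1) What is the least amplification at work $O(N^3)$? Our results place it between $N(\log N)^{\Omega(1)}$ and $N2^{O((\log\log N)^2)}$. (2) Do the lower bounds extend to general $(\min,+)$ circuits, which may add the costs of segments that do not share an endpoint?

## References

- Alman, J. and Vassilevska Williams, V. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- Carré, B. An algebra for network routing problems. *J. Inst. Math. Appl.*, 1971.
- Eppstein, D. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230, 2023.
- Erdős, P. On extremal problems of graphs and generalized graphs. *Israel J. Math.*, 1964.
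- Fan, A., Koutris, P., and Roy, S. Circuits and formulas for Datalog over semirings. arXiv:2504.08914, 2025.
- Hammersley, J. A few seedlings of research. *Sixth Berkeley Symposium*, 1972.
- Han, Y., Pan, V., and Reif, J. Efficient parallel algorithms for computing all pair shortest paths in directed graphs. *Algorithmica*, 1997.
- Hougardy, S. The Floyd–Warshall algorithm on graphs with negative cycles. *Inf. Process. Lett.*, 2010.
- Jeon, H. and Lee, Y. Recursive value learning for long-horizon offline goal-conditioned RL. arXiv:2609.02237, 2026.
- Jurgenson, T., Avner, O., Groshev, E., and Tamar, A. Sub-goal trees – a framework for goal-based reinforcement learning. *ICML*, 2020.
- Kaelbling, L. Learning to achieve goals. *IJCAI*, 1993.
- Karchmer, M. and Wigderson, A. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.*, 1990.
- Kerr, L. *The effect of algebraic structure on the computational complexity of matrix multiplication.* PhD thesis, Cornell, 1970.
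- Lifshitz, G. Parallel exact all-pairs shortest paths. arXiv:2612.47483, 2026.
- Pan, V. and Preparata, F. Work-preserving speed-up of parallel matrix computations. *SIAM J. Comput.*, 1995.
- Park, S., Oberai, A., Atreya, P., and Levine, S. Transitive RL: value learning via divide and conquer. arXiv:2510.22512, 2025.
- Tiskin, A. All-pairs shortest paths computation in the BSP model. *ICALP*, 2001.
- Trotter, W. and Winkler, P. Ramsey theory and sequences of random variables. *Combin. Probab. Comput.*, 1998.
- Ullman, J. and Yannakakis, M. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.
- Volkov, S. Improved monotone circuit depth upper bound for directed graph reachability. arXiv:0809.3614, 2008.
- Zwick, U. All pairs shortest paths using bridging sets and rectangular matrix multiplication. *J. ACM*, 2002.

## A Proofs of the Upper Bounds

### Proof of Proposition 1

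(1) By induction, an entry equals the least cost spelled by its trees. Since costs are non-negative, spelling all simple paths suffices. Conversely, give cost $0$ to the edges of a simple path $P$ and cost $1$ to all others. Then $P$ is the only trajectory of cost $0$ between its ends, so an exact schedule must spell it.

(2) The degree of a relaxation is the sum of the degrees of its two entries, and the degree of a non-input entry is the maximum over its terms. This gives strict increase. Replacing the subtrees at an antichain by largest trees of the same relaxations gives another tree of the root, which proves the bound on the sum.

(3) Take $c\equiv0$, with error $-\epsilon$ at the inputs and none elsewhere. Each entry then equals $-\epsilon$ times its degree.

(4) The error $e_h$ up to depth $h$ satisfies $e_0\le\epsilon$ and $e_h\le2e_{h-1}+\epsilon$, so $e_h\le(2^{h+1}-1)\epsilon$. The excess of the greedy trajectory's true cost over the computed entry satisfies the same recursion. Adding the two bounds proves the claim. ∎

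### Links and the random sets

Fix a simple path $P$ from $s$ to $g$, and let $\prec$ be its order. At a given point in the algorithm, call $x\preceq z$ *linked* if $x=z$ or the current entry $V(x,z)$ has a tree spelling the segment of $P$ from $x$ to $z$. Links persist. If $x\prec y\prec z$, with $x,y$ linked and $y,z$ linked, then a level containing $(x,y,z)$ links $x,z$. To prove exactness, we show that $s,g$ become linked.

**Lemma 1.** *With probability $1-o(1)$, we have $|R|\le2pN^3$, $|E|\le2pN^2$, and:*

1. *for every set $Y$ of $w$ states, fewer than $w$ pairs $(x,z)$ satisfy $(x,y,z)\notin R$ for all $y\in Y$;*
2. *$E$ meets $X\times Y$ for all sets $X,Y$ of $w$ states.*

*Proof.* The size bounds follow from Chebyshev's inequality. A violation of either property is described by at most $3w$ states, and requires $w^2$ specified elements to be absent. The total probability is at most $2N^{3w}e^{-pw^2}\le2N^{-w}$. ∎

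Assume these properties from now on. They do not depend on $P$. Call two sets $X\prec Y$ of $3w$ states on $P$ *joined* if fewer than $w$ pairs in $X\times Y$ are unlinked.

**Lemma 2.** *If consecutive sets in $X_1\prec\dots\prec X_n$ are joined, where $n\ge2$, then $X_1,X_n$ are joined after $\lceil\log_2n\rceil$ levels on $R$.*

*Proof.* Suppose that $X,Y$ are joined and $Y,Z$ are joined. The unlinked pairs involve fewer than $2w$ states of $Y$. Hence some $w$ states of $Y$ are linked to all of $X$ and all of $Z$. By Lemma 1(1), applied to those states, one level on $R$ joins $X,Z$. By induction, after $t$ levels $X_i,X_j$ are joined whenever $0<j-i\le2^t$. ∎

### Proof of Theorem 1

Step 1 links all pairs at most $6w$ edges apart. If $P$ has fewer than $6w$ states, we are done. Otherwise, cut $P$ into consecutive sets $X_1,\dots,X_n$ of $3w$ states, followed by fewer than $3w$ further states. Here $2\le n\le N/(3w)$.

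Consecutive sets are joined after step 1. By Lemma 2, after step 2 some $x\in X_1$ is linked to some $z\in X_n$. The pairs $s,x$ and $z,g$ were linked in step 1, so step 3 links $s,g$.

The depth is below $\log_2(6w)+\log_2(N/(3w))+4=\log_2N+5$. There are $3\log_2\ln N+O(1)$ full levels, and step 2 costs $O(pN^3\log N)=o(N^3)$. The error bounds follow from Proposition 1(4). ∎

### Proof of Theorem 2

**Lemma 3.** *Let $v_0\prec\dots\prec v_m$, with $m\le\ell$, have consecutive terms linked. After Eliminate($\ell$), any two terms $x\prec z$ are either linked, or both linked to an intermediate term $y$ such that $(x,y,z)$ is a peak.*

*Proof.* We show by induction that, after stage $j$, two terms $x\prec z$ are linked if every term between them has rank at most $\min\{j,\max(\operatorname{rank}x,\operatorname{rank}z)\}$. For $j=0$ this is the hypothesis.

For the induction step, we may assume that some intermediate terms have rank $j$. Call them $u_1\prec\dots\prec u_t$. Consecutive members of $x,u_1,\dots,u_t,z$ are linked by the induction hypothesis. The levels on $S_j^3$ link $u_1,u_t$, and the next level links $x,u_t$. Since $x$ or $z$ has rank at least $j$, the triple $(x,u_t,z)$ is not a peak, and the last level links $x,z$.

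Finally, if $x,z$ remain unlinked after stage $q$, take for $y$ an intermediate term of highest rank. It outranks both, and the induction claim links it to both. ∎

After step 1 of Algorithm 2, any two states at most $18qw$ edges apart are therefore connected by at most two links.

Suppose that $P$ has at least $18qw$ states. Cut it into $n\ge2$ stretches of $9qw$ states and a shorter remainder. Stretch $i$ contains $9w$ states of one rank. Split these into sets $X_i^-\prec X_i\prec X_i^+$ of size $3w$. By Lemma 1(2), for each $i<n$ there is a pair $(x^+,y^-)\in E\cap(X_i^+\times X_{i+1}^-)$. The three levels of step 2 act as follows.

- The first links $x^+,y^-$, and also all pairs of equal rank within a stretch.
- The second links every $x\in X_i$ to $y^-$, using $(x,x^+,y^-)$.
- The third links every $x\in X_i$ to every $y\in X_{i+1}$, using $(x,y^-,y)$.

By Lemma 2, step 3 links some state of $X_1$ to some state of $X_n$. Thus $s$ and $g$ are connected by at most $2+1+2=5$ links. If $P$ has fewer than $18qw$ states, two links suffice. In both cases, Lemma 3 shows that step 4 links $s,g$.

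Eliminate($\ell$) has depth $q(\lceil\log_2\ell\rceil+2)$ and work $\big(\frac23+O(\frac1q+\frac{\log\ell}{q^2})\big)N^3$. Both calls have $\log\ell=O(q)$. Steps 2 and 3 cost $O(N^3/q)$, and the peaks cost $(\frac13+O(\frac1q))N^3$. Summing gives the stated work and depth, and Proposition 1(4) gives the amplification. ∎

### Proof of Corollary 1

Replace $\min$ by $\oplus$ and $+$ by $\otimes$ in Algorithm 2. Each relaxation needs two gates, and each level has circuit depth $O(\log N)$. Every output is a sum over walks that includes all simple paths between its ends. Absorption removes repeated terms, and removes each non-simple walk in favour of a simple path contained in it. ∎

## B Proofs of the Lower Bounds

A deep schedule can extend one segment many times by small pieces, as the Bellman–Ford algorithm does. We first show that randomly ordering a path limits such chains.

### Two lemmas on random orders

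Let $\Gamma\subseteq\mathcal X\times\mathcal Y\times\mathbb N$ be a finite set of *rungs*. We call the three coordinates the *apex*, the *base* and the *label*. Let $(x_i)$ and $(y_j)$ be random sequences in the finite sets $\mathcal X$ and $\mathcal Y$, each of length at most $L$. They are *$(\alpha,\beta)$-spread* if any $m$ terms of the first and $k$ terms of the second take prescribed values with probability at most $\alpha^m\beta^k$.

A *ladder* of length $k$ is a sequence of rungs $(x_{i_t},y_{j_t},d_t)$ with

$$i_1\le\dots\le i_k,\qquad j_1<\dots<j_k,\qquad d_1<\dots<d_k.$$

We will use the fact that $k$ positions of a uniform permutation of $n$ items take prescribed values with probability at most $(n-k)!/n!\le(e/n)^k$.

**Lemma 4.** *Let the sequences be $(\alpha,\beta)$-spread.*

1. *A ladder of length $k$ exists with probability at most $(e^2|\Gamma|\beta L/k^2)^k$.*
2. *Suppose that $\alpha|\mathcal X|\le L^{0.01}$, that each apex lies in at most $L^{0.01}/\beta$ rungs, and that $L$ exceeds an absolute constant. Then a ladder of length at least $L^{0.9}$ exists with probability at most $e^{-\sqrt L}$.*

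*Proof.* (1) Choose the $k$ rungs and the $k$ base indices. The labels determine how they are matched. The union bound is $\binom{|\Gamma|}k\binom Lk\beta^k$, which is at most the stated quantity.

(2) Put $M=\lceil L^{0.7}\rceil$ and $k=\lceil L^{0.9}\rceil$. Note that $|\Gamma|\alpha\beta\le L^{0.02}$. A ladder with at least $M$ distinct apex indices contains a ladder of length $M$ whose apex indices are all distinct. This has probability at most

$$\binom{|\Gamma|}M\binom LM^2(\alpha\beta)^M\le(e^3L^{-0.08})^M.$$

For a ladder of length $k$ with $m<M$ distinct apex indices, first choose those indices and their values. At most $ML^{0.01}/\beta$ rungs are then available. Counting as in (1), the probability is at most

$$\sum_{m<M}(L\alpha|\mathcal X|)^m\Big(\frac{e^2ML^{1.01}}{k^2}\Big)^k\le ML^{1.01M}(2e^2L^{-0.09})^k.$$

For large $L$, the two bounds sum to less than $e^{-\sqrt L}$. ∎

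Next, let $\mathcal B$ be a finite set with a collection of *marks* $(B',B,d)\in\mathcal B^2\times\mathbb N$. Given a sequence $B_1,\dots,B_n$, an *arc* is a triple $(i',i,d)$ with $i'\ne i$ such that $(B_{i'},B_i,d)$ is a mark. Its base is $i$, its label is $d$, and its interval is the real interval between $i'$ and $i$.

A family of arcs is *nested* if, whenever two of its arcs have different intervals that overlap in more than a point, one interval contains the other and its arc has the larger label.

**Lemma 5.** *Suppose that each element of $\mathcal B$ is the first coordinate of at most $\theta|\mathcal B|$ marks, where $\theta\ge1$. Let $B_1,\dots,B_n$ be random, with any $k$ terms taking prescribed values with probability at most $(3/|\mathcal B|)^k$. Let $G\ge(3\theta)^{100}$ be an integer exceeding an absolute constant. Then the maximum number of distinct bases in a nested family of arcs, all of length at least $G$, has expectation $O(nG^{-0.1})$.*

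*Proof.* Fix $\lambda\in\{G,2G,4G,\dots\}$. The interval of an arc with length in $[\lambda,2\lambda)$ contains a point $t\lambda+\frac12$ with $t$ an integer. At most $n/\lambda$ such points lie in $[1,n]$.

Fix one such point, and the side of it on which the base lies. Read up to $L=2\lambda$ terms outward from the point on each side. In a nested family, the corresponding arcs with distinct bases form a ladder for these two sequences, with the marks as rungs. Lemma 4(2) applies with $\alpha=\beta=3/|\mathcal B|$, so the longest ladder has expected length $O(\lambda^{0.9})$. The total is $\sum_\lambda O(n\lambda^{-0.1})=O(nG^{-0.1})$. ∎

### Proof of Theorem 3

Let the work be $rN^3$, and suppose that $r\log_2C<\kappa\log_2\log_2N$. We construct a simple path that has no tree, contradicting Proposition 1(1).

Let $b$ be the largest power of two for which $A:=b^{10^6}$ is at most $(\ln N)^{1/6}$. Then $\log b=\Theta(\log\log N)$. Exactness gives $r\ge\frac12$, so for small $\kappa$ we have $r,C\le b$. All implied constants in this proof are absolute.

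**Step 1: choosing a scale.** For $a\in\{2,4,8,\dots,b\}$ and distinct states $x,y,z$, consider the relaxations on these three states, in any order. Let $\Delta_a(x,y,z)$ be the set of their degrees that lie in $(a,A^2]$. Call the triple *heavy* if

$$\sum_{d\in\Delta_a(x,y,z)}\frac1d>\frac1{100Ca}.$$

The indicator of this event is at most $\sum_{d\in\Delta_a}\min\{1,100Ca/d\}$. For fixed $d$, this minimum sums over powers of two $a<d$ to at most $\log_2(100C)+3$. Each relaxation contributes to six ordered triples. Hence some $a$ has at most

$$\frac{6rN^3(\log_2(100C)+3)}{\log_2b}\le\frac{N^3}{100}$$

heavy triples, provided $\kappa$ is small. Fix this $a$.

Call an unordered pair of states *busy* if more than $1000rN$ relaxations involve both. There are at most $3N^2/1000$ busy pairs, and they lie in at most $18N^3/1000$ ordered triples. A triple of distinct states is *good* if it is not heavy and contains no busy pair.

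**Step 2: finding boxes.** A *box* $B$ consists of three disjoint *parts* of $A$ states, numbered $0,1,2$, such that all triples in their product are good and have the same set $\Delta_a$. Denote this set by $\Delta_B$.

Every set $U$ of at least $N/2$ states contains a box. Indeed, $U^3$ contains at least $N^3/12$ good triples, and $\Delta_a$ takes at most $2^{A^2}$ values. So some set $F\subseteq U^3$ of good triples with a common value has density at least $2^{-A^2}/12$ in $S^3$. Draw three lists of $A$ independent uniform states. By Jensen's inequality, applied once per coordinate, their product lies in $F$ with probability at least

$$(2^{-A^2}/12)^{A^3}=\exp\big(-O((\ln N)^{5/6})\big).$$

This exceeds $9A^2/N$, which bounds the probability of a repeated state. Hence a box exists. Repeating the argument gives $n_0\ge N/(6A)$ disjoint boxes.

For a box $B$, define a rung $(x,(y,z),d)$ whenever $x\notin B$, the states $y,z$ lie in different parts of $B$, and some relaxation of type $(x,y,z)$ or $(z,y,x)$ has degree $d$. No such pair $\{y,z\}$ is busy, so $B$ has $O(rNA^2)$ rungs. Let $\Gamma(B',B)$ consist of those whose apex lies in another box $B'$.

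Call $x$ *special for $B$* if it is the apex of more than $A^{2.005}$ rungs of $B$. Each box has $O(rNA^{-0.005})$ special states.

**Step 3: ordering each box.** Independently permute every part of every box uniformly at random, and cut it into *windows* of $a$ states. List each box as $A/a$ *laps*, where a lap consists of the next window of part $0$, then of part $1$, then of part $2$.

A *passage* for $(B',B)$ is a sequence of at least $A/b^2$ rungs $(x_t,(y_t,z_t),d_t)\in\Gamma(B',B)$ with strictly increasing labels, such that

$$x_1\succeq x_2\succeq\cdots\ \text{ in }B',\qquad y_1\prec z_1\preceq y_2\prec z_2\preceq\cdots\ \text{ in }B,$$

or such that the same holds with both orders reversed.

We first reduce passages to ladders. At most $3A/b^3$ bases of a passage have their two states more than $b^3$ positions apart. Classify the other bases by this distance $j\le b^3$ and by the parity of $\lfloor i/j\rfloor$, where $i$ is the position of $y_t$. Some class contains at least $A/b^6$ of them.

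For a fixed class and direction, all possible pairs of base positions are disjoint. Therefore the states of $B'$, together with the pairs of states of $B$ at those positions, form $(e/A,e^2/A^2)$-spread sequences of length at most $L=3A$. A passage thus gives a ladder of length $A/b^6\ge L^{0.9}$ for one of at most $4b^3$ such pairs of sequences. Lemma 4 now gives two facts.

- **(a)** A fixed subset of $\Gamma(B',B)$ with at most $A^3/b^{13}$ rungs contains a passage with probability at most $4b^3(3e^4/b)^{A/b^6}\le e^{-\sqrt A}$.
- **(b)** Call $(B',B)$ *faulty* if it has a passage with no apex special for $B$. This has probability at most $4b^3e^{-\sqrt{3A}}\le e^{-\sqrt A}$.

Sort each $\Gamma(B',B)$ by label, breaking ties in a fixed way, and cut it into consecutive slots of $A^3/b^{13}$ rungs, the last possibly smaller. Declare $(B',B,d)$ a mark if $d$ is the last label of a full slot, or any label in a slot that contains a passage.

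Every passage then has a mark between its first and last labels, inclusive: either it lies in one slot, or it continues past the end of its first slot. By (a), the expected number of marks is at most

$$\sum_{B',B}|\Gamma(B',B)|\big(b^{13}A^{-3}+e^{-\sqrt A}\big)=O(rb^{13}n_0^2).$$

By Markov's inequality, we can fix the orders so that there are $O(rb^{13}n_0^2)$ marks and $O(e^{-\sqrt A}n_0^2)$ faulty pairs. Let $\mathcal B$ consist of the $n=\lceil n_0/2\rceil$ boxes that are first coordinates of the fewest marks. Each is the first coordinate of at most $b^{15}n$ marks.

**Step 4: ordering the boxes.** List $\mathcal B$ in uniformly random order $B_1,\dots,B_n$, and put $G=b^{1600}$. Delete a lap of $B_{i'}$ if, for some $i$ with $0<|i-i'|<G$, the lap contains a state special for $B_i$ or the pair $(B_{i'},B_i)$ is faulty.

Two given boxes are within distance $G$ with probability $O(G/n)$. Since $A^{0.005}=b^{5000}$, the expected number of deleted laps is

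$$O\big(GrNA^{-0.005}+GNe^{-\sqrt A}\big)=o(N/b).$$

Lemma 5 applies with $\theta=b^{15}$. Fix an order for which $o(N/b)$ laps are deleted and every nested family of arcs of length at least $G$ has $O(nG^{-0.1})$ distinct bases. The remaining laps, in order, form a simple path $P$. Their number $\Lambda$ satisfies

$$\Lambda\ge nA/a-o(N/b)\ge N/(13a).$$

Suppose that an output has a tree spelling $P$. Call a node *rainbow* if its three states have three different part numbers.

**Step 5: there are at least $\Lambda$ rainbow nodes.** Let $\omega(x,z)\in\{-1,0,1\}$ be the part number of $z$ minus that of $x$, modulo $3$. For a node of type $(x,y,z)$, the quantity

$$\omega(x,y)+\omega(y,z)-\omega(x,z)$$

is $\pm3$ if the node is rainbow and $0$ otherwise. Its sum over all nodes telescopes to the sum of $\omega$ over the edges of $P$, minus $\omega$ of the two ends. This equals $(3\Lambda-1)+1=3\Lambda$, which proves the claim.

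**Step 6: there are fewer than $\Lambda$ rainbow nodes.** We classify nodes by the number of boxes containing their three states. Each state is the sub-goal of at most one node, so each box holds the sub-goals of at most $3A$ nodes.

*One box.* Let $D_B$ be the total degree of the maximal nodes whose segments lie within $B$. These nodes, over all boxes, form an antichain, so $\sum_BD_B\le CN$. Nodes of equal degree also form an antichain, so at most $D_B/d$ nodes within $B$ have degree $d$.

A rainbow node within $B$ spans the whole window of its sub-goal, so its degree exceeds $a$. Its degree therefore lies in $\Delta_B$ or exceeds $A^2$. The latter is possible only if $D_B>A^2$. The number of rainbow nodes in this case is thus at most

$$\sum_BD_B\Big(\sum_{d\in\Delta_B}\frac1d+\frac{3A}{A^2}\Big)\le\frac N{100a}+o(N/b).$$

*Three boxes.* At most one node has its sub-goal in a given box and both ends outside it. Indeed, two such nodes would both span the box, so one would lie under a child of the other. But each child has an end inside the box. This case contributes at most $n=o(N/b)$ nodes.

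*Two boxes.* The sub-goal and one end lie in a box $B$, and the other end lies in a box $B'$. A rainbow node of this kind gives a rung of $\Gamma(B',B)$, labelled by its degree. Segments of nodes do not cross, so the pairs $\{B',B\}$ that occur form an outerplanar graph. Hence at most $4n$ ordered pairs occur. Those with fewer than $A/b^2$ rainbow nodes contribute at most $4nA/b^2=o(N/b)$ nodes in total.

Consider any other pair $(B_{i'},B_i)$. Its nodes all contain the edge of $P$ on the boundary of $B_{i'}$ facing $B_i$, so they form a chain. Each lies under the child of the next that meets $B_{i'}$. Read upward, their rungs therefore form a passage. The apexes of this passage survived the deletion, which forces $|i-i'|\ge G$. Choose a mark between the first and last labels of the passage, obtaining an arc $(i',i,d)$.

These arcs form a nested family. To see this, suppose that two different intervals overlap in more than a point. All nodes of the two passages then contain a common edge of $P$, so they lie on one chain. Intervals grow along this chain. Hence one interval contains the other, and all its nodes come higher and have larger degrees. Its mark therefore has the larger label.

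By Step 4, only $O(nG^{-0.1})$ boxes $B_i$ occur in such pairs. They hold the sub-goals of $O(AnG^{-0.1})=o(N/b)$ nodes.

Altogether there are at most $N/(100a)+o(N/b)$ rainbow nodes. Since $a\le b$, this is less than $N/(13a)$, contradicting Step 5. ∎

### Proof of Theorem 4

Suppose that the work is at most $(\frac53-3\gamma)N^3$. Let $\eta$ be a sufficiently small absolute multiple of $\gamma$.

**Step 1: few triples are relaxed at low degree.** Fix $s\ne g$. Fewer than $\lceil\sqrt N\rceil$ other states $m$ lack a relaxation of type $(s,m,g)$ with degree above $\sqrt N$. Otherwise, a path from $s$ to $g$ through $\lceil\sqrt N\rceil$ such states would have no possible root. Thus at least $(1-o(1))N^3$ relaxations have degree above $\sqrt N$.

Call a triple *low* if it repeats a state or is the type of a relaxation of degree at most $\sqrt N$. At most $(\frac23-2\gamma)N^3$ triples are low. Define

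$$F(u,v)=\{x:\text{ neither }(x,u,v)\text{ nor }(u,v,x)\text{ is low}\}.$$

Let $J$ count the cyclic rotations of a uniformly random triple that are not low. Then $\mathbb EJ\ge1+6\gamma$. Any two rotations have the form $(x,u,v),(u,v,x)$, so

$$\frac3N\,\mathbb E|F(u,v)|=\mathbb E\binom J2\ge\mathbb E(J-1)\ge6\gamma.$$

Hence at least $\gamma N^2$ pairs satisfy $|F(u,v)|\ge\gamma N$.

**Step 2: choosing a scale.** Let $a_j=\lfloor N^{500^{-j}/2}\rfloor$ for $1\le j\le\lceil2/\eta^2\rceil$. The ranges $(a_j,a_j^{400}]$ are disjoint and lie below $\sqrt N$. One of them, say $(a,a^{400}]$, contains the degrees of at most $\eta^2N^3$ relaxations. Note that $a\ge N^\delta$ for some $\delta>0$ depending only on $\gamma$.

Let $Z(u,v)$ be the set of states $x$ for which a relaxation of type $(x,u,v)$ or $(u,v,x)$ has degree in this range. Call $(u,v)$ *good* if $|F(u,v)|\ge\gamma N$, $|Z(u,v)|\le\eta N$, and at most $aN$ relaxations involve both $u$ and $v$. The second condition excludes at most $2\eta N^2$ pairs, and the third excludes $O(N^2/a)$. So at least $\gamma N^2/2$ pairs are good.

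**Step 3: building gadgets.** Draw $n_0=\lfloor\gamma N/(6a)\rfloor$ good pairs independently and uniformly. Each coordinate takes any given value with probability at most $2/(\gamma N)$. By Markov's inequality, we can fix an outcome in which

- only $O(n_0/a)$ draws share a state with another draw, and
- only $O(\eta/\gamma)n_0^2$ ordered pairs of distinct draws have $u'$ or $v'$ in $Z(u,v)$.

Discard the draws that share a state. Extend each remaining pair to a *gadget* $B=(X,u,v,Y)$, where $X,Y\subseteq F(u,v)$ have size $2a$ and all states of all gadgets are distinct. This can be done greedily, since $n_0(4a+2)\le\gamma N$.

Say that $B$ *obstructs* another gadget $B'$ if $Z(u,v)$ contains $u'$, $v'$, or more than $a$ states of $B'$. Each gadget obstructs at most $\eta N/a$ others in the last way. Hence there are $O(\eta/\gamma)n_0^2$ obstructing pairs in all. Two gadgets *conflict* if either obstructs the other.

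For $B'\ne B$, declare $(B',B,d)$ a mark if a relaxation of degree $d$ involves the states $u,v$ of $B$ and a state of $B'$. There are at most $n_0aN=O(a^2n_0^2/\gamma)$ marks.

Discard every gadget that conflicts with more than $n_0/10$ others, or is the first coordinate of more than $a^3n_0/2$ marks. By the choice of $\eta$, the remaining family $\mathcal B$ has at least $n_0/2$ members.

**Step 4: building the path.** Put $n=\lfloor|\mathcal B|/3\rfloor$. Choose $B_1,\dots,B_n$ successively, each uniformly among the unused gadgets that do not conflict with its predecessor. There are always at least $|\mathcal B|/3$ choices, so Lemma 5 applies with $\theta=a^3$ and $G=a^{301}$. Fix a sequence in which every nested family of arcs of length at least $G$ has at most $n/2$ distinct bases.

Write $Z_i=Z(u_i,v_i)$, with $Z_0=Z_{n+1}=\emptyset$. Shrink $X_i$ to $a$ states outside $Z_{i-1}$, and $Y_i$ to $a$ states outside $Z_{i+1}$. This is possible because neighbours do not conflict. Take a tree of an output that spells the simple path

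$$X_1,u_1,v_1,Y_1,\ X_2,u_2,v_2,Y_2,\ \dots,\ X_n,u_n,v_n,Y_n.$$

Call the edges $(u_i,v_i)$ *central*.

**Step 5: every node containing a central edge has degree above $a^{400}$.** Since degrees increase upward, it suffices to consider a lowest such node. One child is a central edge $(u_i,v_i)$, and the other contains no central edge. By symmetry, assume that the type is $(x,u_i,v_i)$. Then $x\in X_i\cup Y_{i-1}\cup\{v_{i-1}\}$.

If $x\in X_i$, the type is not low, so the degree exceeds $\sqrt N\ge a^{400}$. Otherwise the segment contains all of $X_i$, so the degree exceeds $a$. In that case $x\notin Z_i$, so the degree exceeds $a^{400}$.

**Step 6: finding a large antichain.** The parent of the central edge $(u_i,v_i)$ has its third state in some gadget $B_{i'}$. The parents with $|i-i'|\ge G$ give arcs labelled by their degrees. These arcs form a nested family, because two parents whose intervals overlap in more than a point share an edge of the path. By Step 4, at least $n/2$ indices $i$ therefore have $|i-i'|<G$.

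At least $n/(4G)$ of these indices lie in one residue class modulo $2G$. Their parents have disjoint segments, and so form an antichain. Since $n=\Omega(\gamma N/a)$, Proposition 1 and Step 5 show that the amplification is at least

$$\frac n{4G}\,a^{400}=\Omega(\gamma Na^{98})\ge aN\ge N^{1+\delta}.\qquad∎$$
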